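# A short proof of local R-linear convergence for the affine-scaling interior-point CBB method

Claude

*Autonomous unpublished manuscript*

**Abstract** Hager, Mair, and Zhang proved that their affine-scaling cyclic Barzilai–Borwein (CBB) method, with unit steps and a small enough safeguard parameter, converges R-linearly near a nondegenerate local minimizer of a twice continuously differentiable function at which the second-order sufficient condition holds. We give a short, self-contained proof. If the theorem failed, rescaling the iterates would produce a solution of the linearized iteration that extends infinitely far into the past and grows slowly in that direction. Two eigencomponents show that no such solution exists. No comparison sequence and no convergence theorem for quadratics are used. Under the same hypotheses, the proof gives every rate between $(\kappa-1)/(\kappa+1)$ and 1, where $\kappa$ is the condition number of the reduced Hessian. This threshold cannot be lowered in general.

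**Keywords** Affine-scaling · Cyclic Barzilai–Borwein methods · Local convergence · R-linear convergence · Backward orbits

**Mathematics Subject Classification** 90C06 · 90C26 · 65K05

## 1 Introduction

We study the local behavior of an interior-point method for the problem

$$\min\{f(\mathbf x):\mathbf x\ge\mathbf 0\}. \tag{1.1}$$

General box constraints are treated in Sect. 5. The method is the affine-scaling cyclic Barzilai–Borwein algorithm (AS_CBB) of Hager, Mair, and Zhang [7]. With unit steps, it starts from $\mathbf x_0\ge\mathbf 0$ and $\mathbf x_1>\mathbf 0$ and sets, for $k\ge1$,

$$\mathbf x_{k+1}=\mathbf T(\mathbf x_k,\lambda_k),\qquad T_i(\mathbf x,\lambda)=x_i-\frac{g_i(\mathbf x)}{\lambda+g_i^+(\mathbf x)/x_i}, \tag{1.2}$$

where $\mathbf g=\nabla f$ and $t^+=\max\{0,t\}$. The scalar $\lambda_k$ is a safeguarded Barzilai–Borwein (BB) quotient [1], recomputed once every $m\ge1$ iterations:

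$$\lambda_k=\max\left\{\lambda_0,\ \frac{\mathbf s_{\nu(k)-1}^{\mathsf T}\mathbf y_{\nu(k)-1}}{\mathbf s_{\nu(k)-1}^{\mathsf T}\mathbf s_{\nu(k)-1}}\right\},\qquad \nu(k)=1+m\left\lfloor\frac{k-1}{m}\right\rfloor. \tag{1.3}$$

Here $\mathbf s_k=\mathbf x_{k+1}-\mathbf x_k$, $\mathbf y_k=\mathbf g(\mathbf x_{k+1})-\mathbf g(\mathbf x_k)$, and $\lambda_0>0$ is fixed. We read a quotient $0/0$ as $0$, so that an iteration which reaches a zero of $\mathbf g$ stays there.

Let $\mathbf x^*$ be a local minimizer for (1.1), and put

$$\mathcal A=\{i:x_i^*=0\},\qquad \mathcal V=\{\mathbf d\in\mathbb R^n:d_i=0\text{ for all }i\in\mathcal A\}.$$

The assumptions on $f$ and $\mathbf x^*$ are those of [7].

- **(A1)** For some $\rho>0$, $f$ is twice continuously differentiable on $\mathcal D=\mathcal B_\rho(\mathbf x^*)\cap\{\mathbf x:\mathbf x\ge\mathbf 0\}$.
- **(A2)** The minimizer is nondegenerate: $g_i(\mathbf x^*)>0$ for $i\in\mathcal A$. Optimality gives $g_i(\mathbf x^*)=0$ for $i\notin\mathcal A$.
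- **(A3)** For some $\alpha>0$, we have $\mathbf d^{\mathsf T}\nabla^2f(\mathbf x^*)\mathbf d\ge\alpha\|\mathbf d\|^2$ for all $\mathbf d\in\mathcal V$.

The main theorem of [7] is its Theorem 7.1. It states that if (A1)–(A3) hold and $\lambda_0\le\alpha/4$, then there are $\delta,\eta>0$ and $\gamma\in(0,1)$ such that

$$\|\mathbf x_k-\mathbf x^*\|\le\eta\gamma^k\|\mathbf x_1-\mathbf x^*\|\qquad\text{for all }k\ge1 \tag{1.4}$$

whenever the starting points are distinct and lie in $\mathcal B_\delta(\mathbf x^*)$. We prove this for all $\lambda_0\le\alpha$ and for every $\gamma$ between $(\kappa-1)/(\kappa+1)$ and 1, where $\kappa$ is the condition number of the Hessian on $\mathcal V$. The global convergence theory of [7], which involves a line search, is a separate matter and is not considered here.

The proof in [7] has three layers. The first is R-linear convergence of CBB on quadratics, due to Dai [2]. The second is the local theorem for unconstrained CBB [3], obtained by comparison with a quadratic model. The third occupies Sects. 5–7 of [7]. It compares AS_CBB with CBB on the active face, and it alternates between two regimes according to the size of the active components.

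The quadratic theory goes back to an induction over eigencomponents used by Raydan [9] and developed in [2,4,5]. For $m=1$, Li and Sun [8] gave a short form of this induction with rate $1-1/\kappa$. The closest recent work is that of Yang and Yuan, also for $m=1$ and without constraints. In [11] they obtain the sharp threshold $(\kappa-1)/(\kappa+1)$ using invariant measures, and transfer it to nonquadratic functions by a finite-horizon comparison. In [12] they construct a Lyapunov function from two extreme eigencomponents, and deduce R-linear convergence for quadratics by induction over the faces of a simplex. In [13] they derive a uniform rate for quadratics from Raydan's theorem by compactness and homogeneity.

The local proofs cited above first establish a rate for a model iteration and then show that the true iterates track the model. We omit both stages. We rescale the iterates at the first violation of (1.4) and pass to a limit that is defined for all negative times. Since each point of the limit has a predecessor, its active components vanish and all of its stepsize parameters are Rayleigh quotients. A single inequality then rules it out, with no induction over the spectrum.

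Rescaling a hypothetical counterexample is the classical blow-up method [6], and stability criteria based on the absence of bounded solutions are familiar from the theory of exponential dichotomies [10]. We have not seen these ideas applied through backward orbits to BB methods. The observation that the lowest eigencomponent always contracts is from [9]. The Lyapunov function and the inequality (3.3), which we use only to obtain the sharp rate, are due to Yang and Yuan [11,12]. Everything that we use is proved below.

Section 2 linearizes one step of the method. Section 3 excludes slowly growing backward orbits. Section 4 proves the theorem and shows that the threshold is sharp. Section 5 treats upper and lower bounds.

**Notation** The norm $\|\cdot\|$ is Euclidean, and $\mathcal B_\rho(\mathbf x)$ is the closed ball of radius $\rho$ about $\mathbf x$. We write $\mathbf e_k=\mathbf x_k-\mathbf x^*$ and $\mathbf H=\nabla^2f(\mathbf x^*)$, and $\mathbf P$ is the orthogonal projection onto $\mathcal V$. The reduced Hessian $\mathbf M$ is the restriction of $\mathbf{PH}$ to $\mathcal V$. It is symmetric, and it is positive definite by (A3). Its condition number is $\kappa$, with $\kappa=1$ if $\mathcal V=\{\mathbf 0\}$, and

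$$\gamma_*=\frac{\kappa-1}{\kappa+1}.$$

## 2 Linearization of the AS_CBB step

Let $\Lambda\ge\lambda_0$ be an upper bound for $\|\nabla^2f\|$ on the compact convex set $\mathcal D$. Then $\mathbf g$ is $\Lambda$-Lipschitz on $\mathcal D$, so (1.3) gives

$$\lambda_0\le\lambda_k\le\Lambda\qquad\text{whenever }\mathbf x_0,\dots,\mathbf x_k\in\mathcal D. \tag{2.1}$$

By (A1), we also have

$$\mathbf g(\mathbf x)=\mathbf g(\mathbf x^*)+\mathbf H(\mathbf x-\mathbf x^*)+o(\|\mathbf x-\mathbf x^*\|)\qquad\text{as }\mathbf x\to\mathbf x^*\text{ in }\mathcal D. \tag{2.2}$$

**Lemma 2.1** *Assume (A1) and (A2). If $\mathbf x\in\mathcal D$, $\mathbf x>\mathbf 0$, and $\lambda\in[\lambda_0,\Lambda]$, then $\mathbf T(\mathbf x,\lambda)>\mathbf 0$. Moreover, as $\mathbf x\to\mathbf x^*$, and uniformly in $\lambda\in[\lambda_0,\Lambda]$,*

$$\mathbf T(\mathbf x,\lambda)-\mathbf x^*=\mathbf P(\mathbf I-\lambda^{-1}\mathbf H)(\mathbf x-\mathbf x^*)+o(\|\mathbf x-\mathbf x^*\|). \tag{2.3}$$

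*Proof* If $g_i(\mathbf x)\le0$, then $T_i(\mathbf x,\lambda)\ge x_i>0$. If $g_i(\mathbf x)>0$, then

$$T_i(\mathbf x,\lambda)=\frac{\lambda x_i^2}{\lambda x_i+g_i(\mathbf x)}>0. \tag{2.4}$$

Put $\mathbf e=\mathbf x-\mathbf x^*$. For $i\in\mathcal A$ and $\mathbf x$ near $\mathbf x^*$, we have $x_i=e_i$ and $g_i(\mathbf x)\ge g_i(\mathbf x^*)/2>0$. Hence (2.4) gives $T_i(\mathbf x,\lambda)-x_i^*=O(\|\mathbf e\|^2)$.

For $i\notin\mathcal A$, (2.2) gives $g_i(\mathbf x)=(\mathbf{He})_i+o(\|\mathbf e\|)$, while $g_i^+(\mathbf x)/x_i\to0$ because $x_i^*>0$. Since $\lambda\ge\lambda_0$, it follows from (1.2) that

$$T_i(\mathbf x,\lambda)-x_i^*=e_i-\lambda^{-1}(\mathbf{He})_i+o(\|\mathbf e\|).$$

Both remainders are uniform in $\lambda\in[\lambda_0,\Lambda]$. □

By (2.3), we may decrease $\rho$, keeping $\Lambda$ fixed, so that for some $C\ge1$,

$$\|\mathbf T(\mathbf x,\lambda)-\mathbf x^*\|\le C\|\mathbf x-\mathbf x^*\|\qquad\text{for all }\mathbf x\in\mathcal D,\ \mathbf x>\mathbf 0,\ \lambda\in[\lambda_0,\Lambda]. \tag{2.5}$$

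## 3 Backward orbits of the linear iteration

In this section the time index $j$ is nonpositive, so the bound $\gamma^j$ grows as $j$ decreases when $\gamma<1$.

**Lemma 3.1** *Assume (A3), and let $\gamma>\gamma_*$. There is no sequence $\mathbf w_j\in\mathcal V$, $j\le0$, with the following two properties:*

(a) *$\mathbf w_0\ne\mathbf 0$, and $\|\mathbf w_j\|\le\gamma^j$ for all $j\le0$.*

(b) *For each $j<0$, we have $\mathbf w_{j+1}=(\mathbf I-\mu_j^{-1}\mathbf M)\mathbf w_j$, where $\mu_j=\mathbf v^{\mathsf T}\mathbf M\mathbf v/\mathbf v^{\mathsf T}\mathbf v$ for some nonzero $\mathbf v$, depending on $j$, in the span of the sequence.*

*Proof* Suppose there is such a sequence, and expand it in an orthonormal eigenbasis of $\mathbf M$. Call a basis vector *present* if some $\mathbf w_j$ has a nonzero coefficient along it. Among the present vectors, choose one with the smallest eigenvalue $a$ and one with the largest eigenvalue $b$; they may coincide. Let $p_j$ and $q_j$ be the corresponding coefficients of $\mathbf w_j$.

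Each vector $\mathbf v$ in (b) is a combination of present vectors. Hence $a\le\mu_j\le b$, and

$$|p_{j+1}|=\left(1-\frac a{\mu_j}\right)|p_j|,\qquad |q_{j+1}|=\left(\frac b{\mu_j}-1\right)|q_j|. \tag{3.1}$$

By (3.1), a nonzero coefficient is nonzero at all earlier times. Therefore $p_Jq_J\ne0$ for some $J\le0$. Put $\theta=b/(a+b)$ and

$$\phi_j=|p_j|^{\theta}|q_j|^{1-\theta}\le\|\mathbf w_j\|. \tag{3.2}$$

The weighted arithmetic–geometric mean inequality gives

$$\left(1-\frac a{\mu_j}\right)^{\theta}\left(\frac b{\mu_j}-1\right)^{1-\theta}\le\theta\left(1-\frac a{\mu_j}\right)+(1-\theta)\left(\frac b{\mu_j}-1\right)=\frac{b-a}{b+a}\le\gamma_*. \tag{3.3}$$

Thus $\phi_{j+1}\le\gamma_*\phi_j$. For every $j<J$, (3.2) and (a) now yield

$$0<\phi_J\le\gamma_*^{J-j}\phi_j\le\gamma^J(\gamma_*/\gamma)^{J-j}.$$

The right side tends to zero as $j\to-\infty$, which is a contradiction. □

*Remark* If one only wants some rate $\gamma<1$, as in [7], then $q_j$ and (3.3) are unnecessary. The first identity in (3.1) gives $|p_{j+1}|\le(1-1/\kappa)|p_j|$, and taking $\phi_j=|p_j|$ proves the lemma for $\gamma>1-1/\kappa$.

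## 4 Linear convergence for AS_CBB

**Theorem 4.1** *Assume (A1)–(A3), and let $m\ge1$ and $0<\lambda_0\le\alpha$. For every $\gamma\in(\gamma_*,1)$, there exist $\delta,\eta>0$ with the following property. For all $\mathbf x_0,\mathbf x_1\in\mathcal B_\delta(\mathbf x^*)$ with $\mathbf x_0\ge\mathbf 0$ and $\mathbf x_1>\mathbf 0$, the iterates (1.2)–(1.3) are well defined and satisfy*

$$\|\mathbf x_k-\mathbf x^*\|\le\eta\gamma^k\|\mathbf x_1-\mathbf x^*\|\qquad\text{for all }k\ge1. \tag{4.1}$$

*Proof* Suppose the assertion is false for some $\gamma\in(\gamma_*,1)$. We construct a sequence forbidden by Lemma 3.1.

*The first violation.* For each integer $N>\max\{1/\gamma,1/\rho\}$, choose starting points for which the assertion fails with $\delta=N^{-2}$ and $\eta=N$. We suppress the dependence of the iterates on $N$.

As long as (4.1) holds, we have $\|\mathbf e_k\|\le1/N<\rho$. By (2.1) and Lemma 2.1, the next iterate is then defined and positive. Hence there is a first index $K=K_N$ at which (4.1) is violated, and $K\ge2$ because $N\gamma>1$. Put $r=\|\mathbf e_K\|$. Since $r>N\gamma^K\|\mathbf e_1\|$, while (4.1) holds before $K$, we have

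$$\|\mathbf e_k\|\le1/N\quad\text{and}\quad\|\mathbf e_k\|\le\gamma^{k-K}r\qquad\text{for }1\le k<K. \tag{4.2}$$

By (2.5),

$$N\gamma^K\|\mathbf e_1\|<r\le C^{K-1}\|\mathbf e_1\|.$$

Thus $\mathbf e_1\neq\mathbf 0$ and $N<(C/\gamma)^K$. In particular, $K\to\infty$ as $N\to\infty$.

*The limit.* For each fixed $j\le0$, the vector $\mathbf e_{K+j}/r$ is defined for large $N$ and has norm at most $\gamma^j$. For $j<0$, we also have $\lambda_{K+j}\in[\lambda_0,\Lambda]$, and the integer $\nu(K+j)-1-K$ lies in $[j-m,j-1]$. A diagonal argument gives a subsequence of the $N$ along which

$$\mathbf e_{K+j}/r\to\mathbf w_j\quad(j\le0),\qquad\lambda_{K+j}\to\mu_j\in[\lambda_0,\Lambda]\quad(j<0),$$

and along which, for each $j<0$, $\nu(K+j)-1-K$ is eventually equal to a constant $\tau_j<j$. We have $\|\mathbf w_0\|=1$ and $\|\mathbf w_j\|\le\gamma^j$, which is property (a).

*The recurrence.* Fix $j<0$. By (4.2), $\mathbf x_{K+j}\to\mathbf x^*$ and $\|\mathbf e_{K+j}\|/r$ is bounded. Apply (2.3) at $(\mathbf x_{K+j},\lambda_{K+j})$, divide by $r$, and pass to the limit to obtain

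$$\mathbf w_{j+1}=\mathbf P(\mathbf I-\mu_j^{-1}\mathbf H)\mathbf w_j.$$

Every $\mathbf w_j$ has a predecessor, so every $\mathbf w_j$ lies in the range $\mathcal V$ of $\mathbf P$. Consequently,

$$\mathbf w_{j+1}=(\mathbf I-\mu_j^{-1}\mathbf M)\mathbf w_j\qquad\text{for all }j<0. \tag{4.3}$$

Since $\mathbf w_0\ne\mathbf 0$, (4.3) shows that no $\mathbf w_j$ vanishes.

*The stepsizes.* Fix $j<0$, write $\tau=\tau_j$, and put $\mathbf v=\mathbf w_{\tau+1}-\mathbf w_\tau\in\mathcal V$. By (4.3) and the invertibility of $\mathbf M$,

$$\mathbf v=-\mu_\tau^{-1}\mathbf M\mathbf w_\tau\ne\mathbf 0.$$

For large $N$, the quotient defining $\lambda_{K+j}$ is formed from $\mathbf s_{K+\tau}$ and $\mathbf y_{K+\tau}$. We have $\mathbf s_{K+\tau}/r\to\mathbf v$. Since $\tau+1<0$, (4.2) applies to both $\mathbf x_{K+\tau}$ and $\mathbf x_{K+\tau+1}$, and (2.2) gives $\mathbf y_{K+\tau}/r\to\mathbf{Hv}$. Passing to the limit in (1.3), we find

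$$\mu_j=\max\left\{\lambda_0,\frac{\mathbf v^{\mathsf T}\mathbf H\mathbf v}{\mathbf v^{\mathsf T}\mathbf v}\right\}=\frac{\mathbf v^{\mathsf T}\mathbf M\mathbf v}{\mathbf v^{\mathsf T}\mathbf v}.$$

The last equality follows from $\mathbf v\in\mathcal V$, (A3), and $\lambda_0\le\alpha$. Together with (4.3), this is property (b), which contradicts Lemma 3.1. □

Theorem 4.1 contains [7, Theorem 7.1]. The cyclic rule entered the proof only through the bounds $\max\{1,k-m+1\}\le\nu(k)\le k$. The theorem therefore holds for every delay function $\nu$ satisfying these bounds.

To see that $\gamma_*$ cannot be lowered, we take the balanced two-dimensional BB orbit [8,11] and rotate it so that the affine-scaling term vanishes.

**Proposition 4.2** *For every $c\in(0,1)$, there is a problem in $\mathbb R^2$ satisfying (A1)–(A3) with $\gamma_*=c$ and $\alpha=1-c$ such that, for all $m\ge1$ and $0<\lambda_0\le\alpha$, the conclusion of Theorem 4.1 fails for every $\gamma\in(0,c)$.*

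*Proof* Let

$$f(\mathbf x)=\tfrac12(\mathbf x-\mathbf x^*)^{\mathsf T}\mathbf H(\mathbf x-\mathbf x^*),\qquad\mathbf x^*=\begin{pmatrix}1\\1\end{pmatrix},\qquad\mathbf H=\begin{pmatrix}1&-c\\-c&1\end{pmatrix}.$$

The eigenvalues of $\mathbf H$ are $1\pm c$, so $\gamma_*=c$. For small $t>0$, choose $\mathbf x_1$ with $\mathbf g(\mathbf x_1)=(-t,0)^{\mathsf T}$, and let $\mathbf x_0=\mathbf x_1-(0,t)^{\mathsf T}$. Both points tend to $\mathbf x^*$ as $t\to0$.

A nonzero step along a coordinate axis has BB quotient 1. If $\lambda_k=1$ and $\mathbf g(\mathbf x_k)\le\mathbf 0$, then $\mathbf s_k=-\mathbf g(\mathbf x_k)$ and $\mathbf g(\mathbf x_{k+1})=(\mathbf I-\mathbf H)\mathbf g(\mathbf x_k)$. The matrix $\mathbf I-\mathbf H$ exchanges the two coordinates and multiplies them by $c$. By induction, $\lambda_k=1$ and $-\mathbf g(\mathbf x_k)$ is $tc^{k-1}$ times a coordinate vector for all $k\ge1$. Hence $\|\mathbf e_k\|\ge tc^{k-1}/(1+c)$, which is incompatible with (4.1) when $\gamma<c$. □

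## 5 Box constraints

For the constraints $\mathbf l\le\mathbf x\le\mathbf u$, where $\mathbf l<\mathbf u$ and infinite bounds are allowed, the step proposed in [7, Sect. 8] is

$$T_i(\mathbf x,\lambda)=x_i-\frac{g_i(\mathbf x)}{\lambda+|g_i(\mathbf x)|/X_i(\mathbf x)},\qquad X_i(\mathbf x)=\begin{cases}u_i-x_i&\text{if }g_i(\mathbf x)\le0,\\x_i-l_i&\text{otherwise,}\end{cases} \tag{5.1}$$

with $1/\infty=0$. Let $\mathcal A$ now be the set of indices for which $x_i^*$ equals a bound. In (A1), replace the orthant by the box. In (A2), require $g_i(\mathbf x^*)>0$ if $x_i^*=l_i$ and $g_i(\mathbf x^*)<0$ if $x_i^*=u_i$.

**Corollary 5.1** *With these changes, Theorem 4.1 holds for the step (5.1), for $\mathbf x_0$ in the box and $\mathbf x_1$ in its interior.*

*Proof* The formula for $\mathbf T$ enters the proof of Theorem 4.1 only through Lemma 2.1, so it suffices to check that lemma, with interiority in place of positivity. The $i$th component moves toward the bound at distance $X_i$. If this bound is finite, the signed distance remaining after the step is

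$$\frac{\lambda X_i^2}{\lambda X_i+|g_i|}>0.$$

Thus interior points are mapped to interior points. For $i\in\mathcal A$ and $\mathbf x$ near $\mathbf x^*$, the sign of $g_i$ selects the active bound. Then $X_i=|x_i-x_i^*|$ and $|g_i|$ is bounded away from zero, so $T_i-x_i^*=O(\|\mathbf x-\mathbf x^*\|^2)$. For $i\notin\mathcal A$, $X_i$ is bounded away from zero and $|g_i|/X_i\to0$. The expansion (2.3) follows as before. □

## 6 Conclusions

Under (A1)–(A3) and with $\lambda_0\le\alpha$, local R-linear convergence of the unit-step AS_CBB method follows from a first-order expansion of one step (Lemma 2.1) and the absence of slowly growing backward orbits (Lemma 3.1). The argument gives every rate between $(\kappa-1)/(\kappa+1)$ and 1, for every cycle length, and Proposition 4.2 shows that this threshold is the best possible over the class of problems considered. Because the proof uses compactness, it is finite-dimensional and gives no explicit values for $\delta$ and $\eta$.
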